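\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Branches versus degree for KKT sets]
{Branches versus degree for KKT sets of games with quasi-linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a generalized Nash equilibrium problem with quasi-linear constraints, partial Lagrange multiplier expressions split the KKT set into branches, one for each tuple of bases of the constraint matrices. We ask how many branches are needed if arbitrary polynomials of degree $D$ in the slacks may be used. We show that one branch always suffices, with no multipliers, denominators or constraint qualifications, and we find the exact least degree for it. For every $D$ and all constraint matrices, we bound the least number of branches from both sides by one product formula. The two bounds differ by a rescaling of $D$ that depends only on the largest rank of a single player. Quadratic matrix inequalities, in contrast, never require branching.
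\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), both the cost and the feasible set of each player depend on what the others do. Let $x=(x_1,\ldots,x_N)$ collect the strategies $x_i\in\re^{n_i}$ of $N$ players, and let $x_{-i}$ be $x$ with $x_i$ removed. The constraints are \emph{quasi-linear} if the $i$th player solves
\begin{equation}\label{eq:GNEP}
\mathrm{F}_i(x_{-i}):\ \left\{\begin{array}{cl}
\min\limits_{x_i\in\re^{n_i}} & f_i(x_i,x_{-i})\\
\mathit{s.t.} & g_i(x)\coloneqq A_ix_i-b_i(x_{-i})\ge 0,
\end{array}\right.
\end{equation}
where $f_i,b_i$ are polynomial and $A_i\in\re^{m_i\times n_i}$ is a constant matrix of rank $r_i\ge1$. A zero row of $A_i$ plays no role beyond feasibility, so we assume there is none. Every generalized Nash equilibrium (GNE) lies in the \emph{KKT set} $\mc{K}$, which consists of the points $x$ that admit multipliers $\lambda_i$ with
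\[
\nabla_{x_i}f_i(x)=A_i^T\lambda_i,\qquad 0\le\lambda_i\perp g_i(x)\ge0,\qquad i=1,\ldots,N.
\]
We refer to \cite{FK} for background on GNEPs.

Moment-SOS relaxations grow quickly with the number of variables, so one wants to describe $\mc{K}$ by polynomials in $x$ alone. The equations of \cite{NWY} eliminate the multipliers but lose their signs. Lagrange multiplier expressions \cite{Nie19,NT} keep the signs. They describe $\mc{K}$ exactly if the linear independence constraint qualification (LICQ) holds on the whole feasible set, but otherwise they may admit spurious points \cite[Example~3.4, Proposition~3.6]{NT}. The recent basic semialgebraic description of second-order KKT points by Jing, Tang, Zhao and Zhou \cite{JTZZ} also assumes the LICQ.

Partial Lagrange multiplier expressions (pLMEs) need no such assumption. They were introduced for bilevel programs in \cite{NYZ}, and they are used for semi-infinite programs in \cite{HNZ}. Choi, Nie, Tang and Zhong \cite{CNTZ} applied them to \eqref{eq:GNEP} and obtained
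\begin{equation}\label{eq:pLME}
\mc{K}=\bigcup_{J\in\mc{P}}\mc{K}_J,\qquad \mc{P}=\mc{P}_1\times\cdots\times\mc{P}_N.
\end{equation}
Here $\mc{P}_i$ is the set of row bases of $A_i$, and the \emph{branch} $\mc{K}_J$ consists of the KKT points that have multipliers supported in $J$. Each branch is given by polynomials of degree at most one in the slacks $g_i$. The price is that $|\mc{P}|$ branch problems must be solved, and this number is typically exponential in $N$.

\subsection*{Contributions}
We ask how much of the branching in \eqref{eq:pLME} is forced. Let $\beta_D$ be the least number of branches in a description of $\mc{K}$ that has degree $D$ in the slacks and, like \eqref{eq:pLME}, is valid for all $f_i$ and $b_i$. The branches need not come from multiplier expressions; see Definition~\ref{def:beta}. The decomposition \eqref{eq:pLME} says that $\beta_1\le|\mc{P}|$. We know of no earlier work on lower bounds for $\beta_D$. Our results are as follows.

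\begin{itemize}
\item The KKT set is always a single basic closed semialgebraic set, given by one explicit inequality for each circuit of each $A_i$ (Theorem~\ref{thm:one}). The size of this description is a sum over the players instead of a product. No constraint qualification is needed.

\item The degree of this description is the least possible. At any lower degree, the number of branches is exponential in the number of players for whom that degree is too low (Theorem~\ref{thm:least}).

\item Each $A_i$ has \emph{densities} $\eta_{i,1}\ge\cdots\ge\eta_{i,r_i}$, which sum to $m_i$. Our main result (Theorem~\ref{thm:main}) is that for every $D\ge1$,
\[
\boxed{\ \prod_{i,k}\max\Big\{1,\frac{\eta_{i,k}}{3D}\Big\}\ \le\ \beta_D\ \le\ \prod_{i,k}\max\Big\{1,\frac{8r_i\,\eta_{i,k}}{D}\Big\}.\ }
\]
The factors $3$ and $8r_i$ are both optimal up to absolute constants. We also show that $\beta_D\ge|\mc{P}|/(8D)^{r_1+\cdots+r_N}$. So for fixed ranks, \eqref{eq:pLME} is within a constant factor of optimal among all descriptions of bounded degree.

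\item This trade-off is specific to scalar inequalities. The KKT set is always given by one system of matrix inequalities that are quadratic in the slacks and gradients (Theorem~\ref{thm:pmi}).
\end{itemize}

Section~\ref{sec:pre} defines branch numbers, circuits and densities. Section~\ref{sec:one} gives the descriptions by a single branch. Section~\ref{sec:lower} develops the lower bounds, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:ex} has examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We write $[m]=\{1,\ldots,m\}$, and $\mathbf{1}_I$ is the indicator vector of $I\subseteq[m]$. For a vector $s$, let $Z(s)\coloneqq\{j:s_j=0\}$. An empty product equals one. Let $A\in\re^{m\times n}$ have nonzero rows $a_1^T,\ldots,a_m^T$, rank $r$, and row space $L\subseteq\re^n$. For $I\subseteq[m]$, let $A_I$ be the submatrix with rows in $I$, let $\rk(I)$ be its rank, and let $C(I)$ be the convex cone generated by $\{a_j:j\in I\}$, with $C(\emptyset)=\{0\}$. A \emph{basis} is a set $J$ with $|J|=\rk(J)=r$. The matrix is in \emph{general position} if every $r$-subset of $[m]$ is a basis.

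\subsection{Branch numbers}
Define the set of KKT pairs of slacks and gradients
\[
\Gamma(A)\coloneqq\{(s,c)\in\re^m\times\re^n:\ s\ge0,\ c\in C(Z(s))\}.
\]
For the GNEP \eqref{eq:GNEP} we take $A=\operatorname{diag}(A_1,\ldots,A_N)$. Then the bases of $A$ are the elements of $\mc{P}$, the set $\Gamma(A)$ is the product of the $\Gamma(A_i)$, and
\[
\mc{K}=\{x:\ (g_i(x),\nabla_{x_i}f_i(x))\in\Gamma(A_i)\ \text{ for all } i\}.
\]
Every pair $(s,c)$ occurs at $x=0$ for some constant $b_i$ and linear $f_i$. Hence a formula in the slacks and gradients describes $\mc{K}$ for all $f_i,b_i$ if and only if it describes $\Gamma(A)$.

\begin{definition}\label{def:beta}
Let $D\ge1$ be an integer. A \emph{branch of degree $D$} is a subset of $\re^m\times\re^n$ given by finitely many conditions $h=0$, $h\ge0$ or $h>0$, where each $h$ is a polynomial of degree at most $D$ in $s$ and of any degree in $c$. The \emph{branch number} $\beta_D=\beta_D(A)$ is the least number of branches of degree $D$ whose union is $\Gamma(A)$.
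\end{definition}

The lower bounds hold in this generality. The branches that we construct use no strict inequalities and have degree at most one in $c$, as those in \eqref{eq:pLME} do.

\subsection{Circuits}
A nonzero vector $d\in L$ is a \emph{circuit} of $A$ if the rows orthogonal to $d$ have rank $r-1$. Up to positive scaling, there are at most $2\binom{m}{r-1}$ circuits. Put
\[
d^-\coloneqq\{j:a_j^Td<0\},\qquad \delta(A)\coloneqq\max\{|d^-|:\ d\text{ is a circuit of }A\}.
\]
Since $-d$ is a circuit whenever $d$ is, we have
\begin{equation}\label{eq:delta}
1\le\delta(A)\le m-r+1.
\end{equation}
The circuits of $\operatorname{diag}(A_1,\ldots,A_N)$ are those of the blocks, padded with zeros. So its value of $\delta$ is $\max_i\delta(A_i)$. The following lemma is the conformal decomposition of Rockafellar \cite{Roc}. Its use as an optimality test goes back at least to Graver \cite{Gra}.

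\begin{lemma}\label{lem:conf}
Every $v\in L$ is a sum of circuits $d$ such that each $a_j^Td$ is zero or has the sign of $a_j^Tv$.
\end{lemma}
\begin{proof}
The vectors $d\in L$ with this sign property form a polyhedral cone containing $v$. It is pointed because the $a_j$ span $L$, so it is generated by its extreme rays. On an extreme ray, $r-1$ independent constraints are tight.
\end{proof}

\subsection{Densities}
We build a chain $\emptyset=G_0\subsetneq G_1\subsetneq\cdots$ that ends at $[m]$. Given $G_{l-1}\ne[m]$, let $G_l$ be a largest set $G\supsetneq G_{l-1}$ that maximizes
\[
\frac{|G|-|G_{l-1}|}{\rk(G)-\rk(G_{l-1})},
\]
and let $\kappa_l$ be the maximum. A maximizer contains every row in its span, so the denominators are always positive. Also $\kappa_l\ge\kappa_{l+1}$, since otherwise $G_{l+1}$ would be a better choice than $G_l$. Call $E_l\coloneqq G_l\setminus G_{l-1}$ the $l$th \emph{layer}. The layers form the principal partition of the row matroid; see \cite{Fuj}.

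For $k\in[r]$, define $l(k)$ by $\rk(G_{l(k)-1})<k\le\rk(G_{l(k)})$. The \emph{densities} of $A$ are $\eta_k\coloneqq\kappa_{l(k)}$. They are nonincreasing, and
\begin{equation}\label{eq:layer}
|E_l|=\sum_{k:\,l(k)=l}\eta_k .
\end{equation}
In general position, all densities equal $m/r$. For $\theta>0$, let $G(\theta)$ be the union of the layers with $\kappa_l>\theta$. This is a member of the chain, and its rank is the number of $k$ with $\eta_k>\theta$.

\begin{lemma}\label{lem:base}
Let $l\ge1$, and put $p_j=1/\kappa_\nu$ for $j\in E_\nu$, $\nu\le l$. Then $(p_j)_{j\in G_l}$ is a convex combination of indicator vectors of bases of $A_{G_l}$.
\end{lemma}
\begin{proof}
By Edmonds' theorem \cite{Edm}, it suffices to show that $\sum_{j\in S}p_j\le\rk(S)$ for all $S\subseteq G_l$, with equality for $S=G_l$. The equality holds by the definition of $\kappa_\nu$. The maximality of $\kappa_\nu$ and the submodularity of rank give
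\[
\frac{|S\cap E_\nu|}{\kappa_\nu}\le\rk\big(G_{\nu-1}\cup(S\cap E_\nu)\big)-\rk(G_{\nu-1})\le\rk(S\cap G_\nu)-\rk(S\cap G_{\nu-1}).
\]
Now sum over $\nu\le l$.
\end{proof}

\section{Expression of the KKT set by a single branch}\label{sec:one}

\subsection{Circuit inequalities}
Carath\'eodory's theorem says that \emph{some} basis carries a multiplier, which leads to the union \eqref{eq:pLME}. Farkas' lemma says that \emph{no} feasible direction is a descent direction, which leads to an intersection.

\begin{theorem}\label{thm:one}
A pair $(s,c)$ lies in $\Gamma(A)$ if and only if $s\ge0$, $c\in L$ and
\begin{equation}\label{eq:circ}
\boxed{\ (c^Td)\prod_{j\in d^-}s_j\ \ge\ 0\quad\text{for every circuit $d$ of $A$.}\ }
\end{equation}
Hence $\beta_D(A)=1$ for $D\ge\delta(A)$. The KKT set of \eqref{eq:GNEP} is basic closed, and it needs at most $\sum_i2\binom{m_i}{r_i-1}$ inequalities of the form \eqref{eq:circ}.
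\end{theorem}
\begin{proof}
Let $s\ge0$ and $c\in L$, and put $V=\{v\in L: a_j^Tv\ge0\text{ for all }j\in Z(s)\}$. The product over $d^-$ is positive if $d\in V$ and is zero otherwise. So \eqref{eq:circ} says that $c^Td\ge0$ for all circuits $d\in V$. By Lemma~\ref{lem:conf}, these circuits generate $V$. By Farkas' lemma in the space $L$, we have $c^Tv\ge0$ on $V$ if and only if $c\in C(Z(s))$.
\end{proof}

The same inequalities interpolate between one branch and \eqref{eq:pLME}. For $T\subseteq[m]$ with $\rk(T)=r$, define
\[
\Gamma_T\coloneqq\{(s,c):\ s\ge0,\ (s_T,c)\in\Gamma(A_T)\}\subseteq\Gamma(A).
\]
If $T$ is a basis, this is a pLME branch.

\begin{corollary}\label{cor:blocks}
The set $\Gamma_T$ is a branch of degree $|T|-r+1$. If $\mc{T}$ is a family of sets of rank $r$ and every basis is contained in one of them, then $\Gamma(A)=\bigcup_{T\in\mc{T}}\Gamma_T$.
\end{corollary}
\begin{proof}
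The first claim follows from Theorem~\ref{thm:one} and \eqref{eq:delta}, applied to $A_T$. If $(s,c)\in\Gamma(A)$, then $c\in C(I)$ for an independent set $I\subseteq Z(s)$. This set lies in a basis, hence in some $T\in\mc{T}$, and so $(s,c)\in\Gamma_T$.
\end{proof}

\begin{remark}
(i) Merging the branches need not cost finite convergence of the Moment-SOS hierarchy. Add to \eqref{eq:circ} the valid equations
\[
(c^Td)\prod_{j:\,a_j^Td\ne0}s_j=0\quad\text{for every circuit }d.
\]
By Lemma~\ref{lem:conf}, these equations and $c\in L$ say that $c$ lies in the span of $\{a_j:j\in Z(s)\}$. Equivalently, $c=\sum_{j\in J}\lambda_ja_j$ with all $\lambda_js_j=0$, for some basis $J$. So their real variety in $x$ is the union of the real varieties of the pLME branches. If those are finite, as assumed in \cite[Section~5]{CNTZ}, then so is the union. For a feasible polynomial optimization problem whose equations have finitely many real solutions, the hierarchy converges finitely \cite{Nie13}.

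(ii) The matrix inequalities in \cite[Theorem~3.3]{JTZZ} also use products of slacks as switches. They express the second-order necessary condition at any KKT point \cite[Remark~3.4]{JTZZ}. Combined with \eqref{eq:circ}, they give a basic description of the second-order KKT points without the LICQ.
\end{remark}

\subsection{Quadratic matrix inequalities}
For a circuit $d$, let $Q_d(s,c)$ be the symmetric matrix of the following quadratic form in the variables $v_0$ and $v_j$, $j\in d^-$:
\begin{equation}\label{eq:form}
4(c^Td)\,v_0^2+\sum_{j\in d^-}\big(s_jv_j-(1-c^Td)\,v_0\big)^2 .
\end{equation}
Its size is at most $\delta(A)+1$, and its entries have total degree at most two in $(s,c)$. Constraints of this kind are accepted by the matrix Moment-SOS hierarchy \cite{HL}.

\begin{theorem}\label{thm:pmi}
A pair $(s,c)$ lies in $\Gamma(A)$ if and only if $s\ge0$, $c\in L$ and $Q_d(s,c)\succeq0$ for every circuit $d$.
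\end{theorem}
\begin{proof}
Let $s\ge0$ and $\gamma=c^Td$. If $s_j=0$ for some $j\in d^-$, then \eqref{eq:form} is at least $(4\gamma+(1-\gamma)^2)v_0^2=(1+\gamma)^2v_0^2\ge0$. Otherwise its minimum over $(v_j)_{j\in d^-}$ is $4\gamma v_0^2$. So $Q_d(s,c)\succeq0$ is equivalent to the inequality for $d$ in \eqref{eq:circ}.
\end{proof}

\section{Lower bounds for branch numbers}\label{sec:lower}

We fix a gradient that has many basic multipliers. We then show that a branch of low degree can account for only a few of them.

\subsection{A counting lemma}
The next proof combines two ideas from complexity theory. Signs are read from leading monomials at a point with widely separated coordinates, as in \cite{GKMS}. The count is the branching argument used for depth-three circuits in \cite{HJP}.

\begin{lemma}\label{lem:count}
Let $W\subseteq\re^M$ be a union of $B$ sets, each given by finitely many conditions $h=0$, $h\ge0$ or $h>0$ with $\deg h\le D$. Let $\mc{J}$ be a family of $t$-subsets of $[M]$. Suppose that for all $J\in\mc{J}$ and $z\in[0,1]^M$,
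\[
Z(z)=J\ \Rightarrow\ z\in W,\qquad\quad Z(z)\subsetneq J\ \Rightarrow\ z\notin W.
\]
Then $B\ge|\mc{J}|/D^t$.
\end{lemma}
\begin{proof}
For $0<\epsilon<1$ and $I\subseteq[M]$, define the point $z(I)$ by $z(I)_j=0$ for $j\in I$ and $z(I)_j=\epsilon^{(D+1)^j}$ for $j\notin I$. Give the monomial $z^\alpha$ the weight $\sum_j\alpha_j(D+1)^j$. Distinct monomials of degree at most $D$ have distinct weights.

Let $h$ be one of the defining polynomials. Among its nonzero terms that involve no variable from $I$, call the one of least weight the \emph{$I$-leading term}. Let $T(h,I)$ be the set of labels of its variables, and put $T(h,I)=\emptyset$ if there is no such term. Then $|T(h,I)|\le D$ and $T(h,I)\cap I=\emptyset$. There are finitely many pairs $(h,I)$. So we can fix $\epsilon$ so small that $h(z(I))$ always has the sign of the coefficient of the $I$-leading term; if there is no such term, then $h(z(I))=0$.

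Suppose $J\supseteq I$ is disjoint from $T(h,I)$. Then the $J$-leading and $I$-leading terms coincide or are both absent. Therefore
\begin{equation}\label{eq:sign}
J\supseteq I,\ \ J\cap T(h,I)=\emptyset\quad\Longrightarrow\quad\operatorname{sign}h(z(J))=\operatorname{sign}h(z(I)).
\end{equation}

Let $S$ be one of the $B$ sets, and put $\mc{J}_S=\{J\in\mc{J}:z(J)\in S\}$. We claim that every $I$ with $|I|\le t$ is contained in at most $D^{t-|I|}$ members of $\mc{J}_S$. This is clear for $|I|=t$, and we use downward induction. Let $|I|<t$, and assume $I$ is contained in some member. Then $z(I)\notin W$, so one of the conditions defining $S$ fails at $z(I)$. Let $h$ be its polynomial. By \eqref{eq:sign}, every $J\in\mc{J}_S$ containing $I$ meets $T(h,I)$. So it contains one of at most $D$ sets $I\cup\{j\}$ with $j\in T(h,I)$, and the claim follows.

For $I=\emptyset$ we get $|\mc{J}_S|\le D^t$. The families $\mc{J}_S$ cover $\mc{J}$, so $BD^t\ge|\mc{J}|$.
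\end{proof}

Given $F\subseteq[m]$ and $c\in\re^n$, consider the $t$-subsets $J\subseteq[m]\setminus F$ such that
\begin{equation}\label{eq:minimal}
c\in C(F\cup J),\qquad c\notin C(F\cup I)\ \text{ for all } I\subsetneq J.
\end{equation}
Let $\omega_t(A)$ be the largest number of such sets, over all $F$ and $c$. Note that $\omega_0(A)=1$. For $F=\emptyset$, condition \eqref{eq:minimal} holds whenever $J$ is independent and $c$ is in the relative interior of $C(J)$.

\begin{prop}\label{prop:omega}
For $A=\operatorname{diag}(A_1,\ldots,A_N)$ and all integers $0\le t_i\le r_i$,
\[
\beta_D(A)\ \ge\ \prod_{i=1}^N\frac{\omega_{t_i}(A_i)}{D^{t_i}}.
\]
\end{prop}
\begin{proof}
Choose $F_i$, $c_i$ and families $\mc{J}_i$ that attain $\omega_{t_i}(A_i)$. Let $F=\bigcup_iF_i$ and $c=(c_1,\ldots,c_N)$. Every set $J_1\cup\cdots\cup J_N$ with $J_i\in\mc{J}_i$ has size $\sum_it_i$ and satisfies \eqref{eq:minimal}. In a decomposition of $\Gamma(A)$, substitute this $c$ and $s_F=0$. Then apply Lemma~\ref{lem:count} in the variables $s_j$, $j\notin F$.
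\end{proof}

\begin{remark}\label{rem:game}
The bound already holds for one game with linear data. Take $F$ and $c$ as in the proof. Add a player who chooses $y\in[0,1]^m$ at zero cost, and let player $i$ minimize $c_i^Tx_i$ subject to $A_ix_i+y_i\ge0$. Lemma~\ref{lem:count} applies to the slice $x=0$, $y_F=0$ of the GNE set. So the bound holds for every decomposition of this GNE set into basic semialgebraic sets of degree at most $D$ in $(x,y)$, even one tailored to the game.
\end{remark}

\subsection{The least degree of a single branch}

\begin{theorem}\label{thm:least}
For $A=\operatorname{diag}(A_1,\ldots,A_N)$ and every $D\ge1$,
\[
\beta_D(A)\ \ge\ \prod_{i=1}^N\max\Big\{1,\frac{\delta(A_i)}{D}\Big\}.
\]
In particular, $\beta_D(A)=1$ if and only if $D\ge\delta(A)$. Moreover, the least total degree in $(s,c)$ of a description of $\Gamma(A)$ by one branch is $\delta(A)+1$.
\end{theorem}
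\begin{proof}
First let $A$ be any matrix with nonzero rows. Take a circuit $d$ with $|d^-|=\delta(A)$, and let $F=\{j:a_j^Td=0\}$. The rows in $F$ span $L\cap d^\perp$. So for $j\in d^-$ we can write $-d=\alpha_ja_j+y_j$, with $\alpha_j>0$ and $y_j$ in the span of these rows. Let $c_0$ be a positive multiple of $\sum_{j\in F}a_j$, so large that $c_0+y_j\in C(F)$ for all $j\in d^-$. Then $c_0-\tau d\in C(F\cup\{j\})$ for all $j\in d^-$ and $\tau\in[0,1]$. If $\tau>0$, then $(c_0-\tau d)^Td<0$, so $c_0-\tau d\notin C([m]\setminus d^-)$. Hence, for $s\ge0$ with $s_F=0$ and for $\tau\in[0,1]$,
\begin{equation}\label{eq:slice}
(s,\,c_0-\tau d)\in\Gamma(A)\iff\tau\prod_{j\in d^-}s_j=0 .
\end{equation}

Taking $\tau=1$ gives $\omega_1(A)\ge\delta(A)$. Apply this to each $A_i$, and use Proposition~\ref{prop:omega} with $t_i\in\{0,1\}$. This proves the inequality, and Theorem~\ref{thm:one} gives the equivalence.

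For the last claim, regard $\tau$ as one more variable in \eqref{eq:slice}. Lemma~\ref{lem:count} applies with $B=t=1$ and $|\mc{J}|=\delta(A)+1$. So the total degree is at least $\delta(A)+1$, and \eqref{eq:circ} attains it.
\end{proof}

\subsection{Gradients with many basic multipliers}
For larger $t$ we need a point that lies in many simplicial cones. In general position, this is the subject of the first selection lemma \cite{Bar,Gro}, whose sharp asymptotic constant was recently found by Norin (see \cite[Section~7]{Tv}). We claim nothing new for that case. We need open cones, weights, and arbitrary linear dependencies among the rows, so we prove a suitable version. Its first step is the normalization of Barthe \cite{Bart} and Forster \cite{For}. We use the convention $0^0=1$.

\begin{lemma}\label{lem:depth}
Let nonzero vectors $a_1,\ldots,a_M$ span $\re^t$, and let $p$ be a convex combination of the indicator vectors of their bases. Then some $c\in\re^t$ is interior to $C(J)$ for at least $8^{-t/2}\prod_jp_j^{-p_j}$ bases $J$.
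\end{lemma}
\begin{proof}
The bound is continuous in $p$. So we may assume that every basis has a positive coefficient in the convex combination. Then all $p_j>0$. Note that $\sum_jp_j=t$.

\emph{Step 1.} For $y\in\re^M$ let $H(y)=\sum_je^{y_j}a_ja_j^T$. By the Cauchy--Binet formula,
\[
\psi(y)\coloneqq e^{-p^Ty}\det H(y)=\sum_{J\text{ basis}}\det(A_J)^2\exp\big(y^T(\mathbf{1}_J-p)\big).
\]
A strictly positive combination of the vectors $\mathbf{1}_J-p$ is zero. So $\psi$ is coercive on their span, and it is constant in the orthogonal directions. Thus it has a minimizer $y$. There $\nabla\log\psi=0$, that is, $e^{y_j}a_j^TH(y)^{-1}a_j=p_j$ for all $j$. Let $u_j$ be the unit vector in the direction of $H(y)^{-1/2}a_j$. Then
\begin{equation}\label{eq:iso}
\sum_jp_ju_ju_j^T=I_t .
\end{equation}
Invertible linear maps and positive scalings do not affect the conclusion, so we may work with the $u_j$. Let $U_J$ have the columns $u_j$, $j\in J$, and put $\rho_{jk}=u_j^Tu_k$.

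\emph{Step 2.} Let $\pi(J)=\det(U_J)^2\prod_{j\in J}p_j$. By \eqref{eq:iso} and Cauchy--Binet,
\[
\sum_J\pi(J)\prod_{j\in J}(1+z_j)=\det\Big(I_t+\sum_jz_jp_ju_ju_j^T\Big).
\]
Comparing coefficients shows that $\pi$ is a probability distribution on the bases, with $\Pr(j\in J)=p_j$ and $\Pr(j,k\in J)=p_jp_k(1-\rho_{jk}^2)$ for $j\ne k$. Let $R(J)$ be the sum of $\rho_{jk}$ over ordered pairs of distinct $j,k\in J$. Since $\rho_{jj}=1$,
\begin{equation}\label{eq:R}
\E_\pi R=\sum_{j,k}p_jp_k(\rho_{jk}-\rho_{jk}^3)
=\Big\|\sum_jp_ju_j\Big\|^2-\Big\|\sum_jp_ju_j^{\otimes3}\Big\|^2\le t .
\end{equation}
The last inequality holds because $(\sum_jp_ju_j^Tv)^2\le t\sum_jp_j(u_j^Tv)^2=t$ for every unit vector $v$.

\emph{Step 3.} Let $\gamma(J)$ be the standard Gaussian measure of the interior of the cone generated by $u_j$, $j\in J$. Let $\xi_j$, $j\in J$, be independent with density $\frac{2}{\sqrt\pi}e^{-x^2}$ on $x>0$. (In numerical constants, $\pi$ has its usual meaning.) Then $\E\xi_j=1/\sqrt\pi$ and $\E\xi_j^2=1/2$. We get
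\begin{align*}
\gamma(J)&=(2\pi)^{-t/2}|\det U_J|\int_{\lambda>0}e^{-\|U_J\lambda\|^2/2}\,d\lambda\\
&=8^{-t/2}|\det U_J|\ \E\exp\Big(\|\xi\|^2-\tfrac12\|U_J\xi\|^2\Big)\\
&\ge8^{-t/2}\det(U_J)^2\exp\Big(\frac t4-\frac{R(J)}{2\pi}\Big),
\end{align*}
by Jensen's inequality and $|\det U_J|\le1$. Sum over the bases, and use Jensen's inequality again together with \eqref{eq:R}. Since $t/4\ge t/(2\pi)$,
\[
\sum_J\gamma(J)\ge8^{-t/2}\,\E_\pi\exp\Big(-\sum_{j\in J}\log p_j+\frac t4-\frac{R(J)}{2\pi}\Big)\ge8^{-t/2}\prod_jp_j^{-p_j}.
\]
The left side is the expected number of open cones that contain a standard Gaussian vector. Some vector attains at least this number.
\end{proof}

\section{Trading degree for branches}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $A=\operatorname{diag}(A_1,\ldots,A_N)$, and let $\eta_{i,1},\ldots,\eta_{i,r_i}$ be the densities of $A_i$. For every integer $D\ge1$,
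\begin{equation}\label{eq:main}
\prod_{i=1}^N\prod_{k=1}^{r_i}\max\Big\{1,\frac{\eta_{i,k}}{3D}\Big\}\ \le\ \beta_D(A)\ \le\ \prod_{i=1}^N\prod_{k=1}^{r_i}\max\Big\{1,\frac{8r_i\,\eta_{i,k}}{D}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We treat one player at a time and drop the subscript $i$.

\emph{Lower bound.} Let $G=G(3D)$ and $t=\rk(G)$, so that $\eta_k>3D$ exactly for $k\le t$. By Proposition~\ref{prop:omega}, it suffices to show that
\[
\omega_t(A)\ge\prod_{k\le t}\frac{\eta_k}{3}.
\]
This is trivial if $t=0$. Otherwise, take $(p_j)_{j\in G}$ as in Lemma~\ref{lem:base}. The layer $E_l$ contributes the factor $\kappa_l^{|E_l|/\kappa_l}$ to $\prod_jp_j^{-p_j}$. By \eqref{eq:layer}, the whole product equals $\prod_{k\le t}\eta_k$. Apply Lemma~\ref{lem:depth} to the rows in $G$, inside their span. It gives a vector $c$ and at least $8^{-t/2}\prod_{k\le t}\eta_k$ sets $J$ that satisfy \eqref{eq:minimal} with $F=\emptyset$. Finally, $\sqrt8<3$.

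\emph{Upper bound.} A Cartesian product of branches of degree $D$ is a branch of degree $D$. So it is enough to prove the bound for one player. Let $q=\lceil D/r\rceil$, $G=G(q)$ and $t=\rk(G)$. Then $\eta_k>q$ exactly for $k\le t$, and \eqref{eq:layer} gives $m-|G|\le(r-t)q$.

For each $k\le t$, choose a family $\mc{H}_k$ of at most $\lceil\eta_k/q\rceil$ subsets of $E_{l(k)}$, each of size at most $q$. By \eqref{eq:layer}, this can be done so that these families together cover $G$. Call a sequence $k_1\le\cdots\le k_t$ in $[t]$ \emph{admissible} if $\eta_{k_\nu}\le\eta_\nu$ for all $\nu$. Let $\mc{T}$ consist of all sets of rank $r$ of the form
\[
T=([m]\setminus G)\cup H_1\cup\cdots\cup H_t,\qquad H_\nu\in\mc{H}_{k_\nu},
\]
with $(k_1,\ldots,k_t)$ admissible. If $t=0$, then $\mc{T}=\{[m]\}$. There are at most $4^t$ nondecreasing sequences, and $\lceil\eta_\nu/q\rceil\le2\eta_\nu/q$ for $\nu\le t$. Hence
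\[
|\mc{T}|\le4^t\prod_{\nu\le t}\frac{2\eta_\nu}{q}\le\prod_{\nu\le t}\frac{8r\eta_\nu}{D}.
\]
Each $T\in\mc{T}$ has $|T|\le rq$, so $|T|-r+1\le r(q-1)+1\le D$.

By Corollary~\ref{cor:blocks}, it remains to show that every basis $J$ lies in some $T\in\mc{T}$. Extend $J\cap G$ to a basis $\{j_1,\ldots,j_t\}$ of $A_G$. Choose $k_\nu$ and $H_\nu\in\mc{H}_{k_\nu}$ with $j_\nu\in H_\nu$, and renumber so that $k_1\le\cdots\le k_t$. The independent rows $j_1,\ldots,j_\nu$ all lie in $G_{l(k_\nu)}$. So $\nu\le\rk(G_{l(k_\nu)})$, which gives $l(\nu)\le l(k_\nu)$ and $\eta_{k_\nu}\le\eta_\nu$. Thus the sequence is admissible, and the corresponding set $T$ contains $J$.
\end{proof}

\begin{remark}
The theorem can be read in terms of a budget of $B\ge1$ branches. Let $\tau_B$ be the least $\tau>0$ with $\prod_{i,k}\max\{1,\eta_{i,k}/\tau\}\le B$, and let $\bar r=\max_ir_i$. Then the least degree that $B$ branches can achieve lies between $\tau_B/3$ and $\lceil8\bar r\tau_B\rceil$. These factors do not depend on $B$, on the number of players, or on the number of constraints.
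\end{remark}

The first part of the next result compares all descriptions with \eqref{eq:pLME}. The second part concerns one player of large rank. It shows that a moderate number of branches improves on the degree bound \eqref{eq:delta} by at most a logarithmic factor.

\begin{theorem}\label{thm:P}
Let $A$ have $m$ nonzero rows, rank $r$, and set of bases $\mc{P}$.
\begin{itemize}
\item[(i)] For every $D\ge1$, we have $|\mc{P}|/(8D)^r\le\beta_D(A)\le|\mc{P}|$.
\item[(ii)] If $A$ is in general position and $B\coloneqq\beta_D(A)<2^r$, then
\[
D>\frac{m-r+1}{6(1+\log_2B)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) The upper bound is \eqref{eq:pLME}. Let $p$ be the average of $\mathbf{1}_J$ over $J\in\mc{P}$. By the inequality of arithmetic and geometric means,
\[
|\mc{P}|\prod_jp_j^{p_j}\le\sum_{J\in\mc{P}}\prod_{j\in J}p_j\le\frac{(\sum_jp_j)^r}{r!}\le e^r .
\]
Since $e<\sqrt8$, Lemma~\ref{lem:depth} gives $\omega_r(A)\ge8^{-r}|\mc{P}|$. Now apply Proposition~\ref{prop:omega}, with $A$ as a single block.

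(ii) Let $t=1+\lfloor\log_2B\rfloor\le r$, and fix a set $F$ of $r-t$ rows. Consider the other $M=m-r+t$ rows in the quotient of $L$ by the span of the rows in $F$. Any $t$ of them form a basis there. Lemma~\ref{lem:depth} with $p_j=t/M$ gives a point interior to at least $(M/(3t))^t$ of their cones. Lift this point to $L$ and add a large multiple of $\sum_{j\in F}a_j$. The resulting vector $c$ satisfies \eqref{eq:minimal} for all these $t$-sets. By Proposition~\ref{prop:omega}, $2^t>B\ge(M/(3tD))^t$. Hence $D>M/(6t)$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
The two-player game in \cite[Example~3.1]{CNTZ} has $|\mc{P}|=30$ and
\[
A_1^T=\begin{bmatrix}-1&1&0&6\\-1&0&1&1\end{bmatrix},\qquad
A_2^T=\begin{bmatrix}-1&1&0&-1\\1&0&1&0\end{bmatrix}.
\]
With $s=g_1(x)$ and $c=\nabla_{x_1}f_1(x)$, the circuit inequalities of the first player are
\[
\begin{array}{ll}
s_1c_1\ge0\ge s_2s_4c_1,\qquad & s_3(c_1-c_2)\ge0\ge s_2s_4(c_1-c_2),\\
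s_1c_2\ge0\ge s_3s_4c_2, & s_3(c_1-6c_2)\ge0\ge s_1s_2(c_1-6c_2).
\end{array}
\]
With $s=g_2(x)$ and $c=\nabla_{x_2}f_2(x)$, those of the second player are
\[
s_1s_4c_1\ge0\ge s_2c_1,\quad c_2\ge0\ge s_1s_3c_2,\quad s_4(c_1+c_2)\ge0\ge s_2s_3(c_1+c_2).
\]
On the feasible set, these $14$ inequalities of degree at most three replace all $30$ branches.
\end{example}

\begin{example}[Boxes and budgets]
Suppose each player has box constraints whose bounds depend on $x_{-i}$. The circuits are $\pm e_k$, so $\delta(A_i)=1$. Thus $\beta_1=1$, while $|\mc{P}|=2^r$ with $r=\sum_ir_i$. This shows that a factor exponential in $r$ is needed in Theorem~\ref{thm:P}(i).

Now give each player a budget constraint as well, that is, an upper bound on $\sum_kx_{i,k}$ that depends on $x_{-i}$. The circuits are $\pm e_k$ and $e_k-e_l$, so $\delta(A_i)=2$. In this case
\[
|\mc{P}|=\prod_i(n_i+2)2^{n_i-1},\qquad\beta_1=\prod_i(n_i+1),\qquad\beta_2=1 .
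\]
To verify the middle formula, consider one player. Let $s_k^-$, $s_k^+$ and $s_0$ be the slacks of the lower bounds, upper bounds and budget. For $s\ge0$, we have $(s,c)\in\Gamma(A_i)$ if and only if some $\mu$ satisfies
\[
\mu\ge0,\qquad\mu s_0=0,\qquad s_k^-(c_k+\mu)\le0\le s_k^+(c_k+\mu)\quad(k\in[n_i]).
\]
The least such $\mu$ is one of $0,-c_1,\ldots,-c_{n_i}$. Substituting these values gives $n_i+1$ branches of degree one. Conversely, let $c=-(1,2,\ldots,n_i)$. For $\mu=0,1,\ldots,n_i$, the identity $c=-\mu\mathbf{1}+\sum_k(\mu-k)e_k$ places $c$ in the interior of the cone of a basis, and these bases are distinct. So $\omega_{n_i}(A_i)\ge n_i+1$, and Proposition~\ref{prop:omega} gives equality.

For three players with $n_i=4$, the decomposition \eqref{eq:pLME} has $110592$ branches. The optimum at degree one is $125$. At degree two, one branch with $60$ circuit inequalities suffices.
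\end{example}

\begin{example}[Sharpness of Theorem~\ref{thm:main}]\label{ex:sharp}
Let $N=1$ and $m=rw$, where $w$ is a multiple of $4$. For both matrices below, all densities equal $w$.

(i) Let $A$ consist of $w$ copies of each of $e_1^T,\ldots,e_r^T$, and let $D$ divide $w$. The gradient $c=\mathbf{1}$ shows that $\omega_r(A)\ge w^r$. Split each class of equal rows into groups of size $D$, and let $T$ range over the unions of one group from each class. These sets cover all bases, and $\delta(A_T)=D$. Hence $\beta_D=(w/D)^r$. So the constant $3$ in \eqref{eq:main} cannot be replaced by a number less than $1$.

(ii) Let $A$ be in general position, and let $D=rw/4$. Every circuit $d$ has exactly $m-r+1$ nonzero values $a_j^Td$. So $\delta(A)\ge(m-r+1)/2>D$, and $\beta_D\ge2$ by Theorem~\ref{thm:least}. Hence the factor $8r_i$ in \eqref{eq:main} cannot be replaced by $r_i/4$.
\end{example}

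\section{Conclusion and Discussions}\label{sec:con}

For quasi-linear constraints, the KKT set can always be described without multipliers and without branching. With scalar inequalities this takes degree exactly $\max_i\delta(A_i)$ in the slacks, and with matrix inequalities degree two is enough. Below the scalar threshold, the number of branches is governed by the densities of the constraint matrices. The results concern only the set $\Gamma(A)$, so they apply equally to the lower-level KKT sets in \cite{NYZ,HNZ}.

These results have limits. We do not determine $\beta_D$ exactly in general. Example~\ref{ex:sharp} shows that the densities alone cannot close the gap of order $r_i$ in the degree, and it would be interesting to find a finer invariant that does. The lower bounds concern descriptions without auxiliary variables, and they are not lower bounds on running time. The number of circuits can be exponential in the dimension of a single player. Finally, we report no numerical experiments. Fewer branches may require a higher relaxation order, and the best choice of $D$ in practice remains to be studied.

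\end{document}
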